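\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\e}{\epsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\softmax}{softmax}

\title{Mathematical Analysis of Adversarial Attacks\\ Beyond the Linear Region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the fast gradient sign method (FGSM) on convolutional neural nets (CNN) with ReLU activation and arbitrary weights. Dou, Osher and Wang proved that FGSM moves the loss in the intended direction when no ReLU changes sign. On a noisy image with $n$ pixels, their bound on the attack strength is $O(1/n)$. We remove the sign hypothesis. For any fixed filters, any linear output layer and any image with added noise, the untargeted FGSM achieves nearly its full first order gain, with high probability, up to a strength that is independent of $n$. If fully connected hidden layers follow the convolutions, the range is of order $n^{-1/2}$. Both orders are sharp. In these ranges, the iterated targeted FGSM on rescaled logits reaches every class that any attack can reach with a slightly smaller budget. For arbitrary nondegenerate filters and a Gaussian output layer, one targeted step reaches every class, and the number of classes may be proportional to $n$.
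\end{abstract}

\section{Introduction}
A small change to an image can change the prediction of a deep neural net \cite{Szegedy}. Such a change is often found by one step along the sign of the gradient, which is the fast gradient sign method (FGSM) \cite{Goodfellow}, or by iterating this step \cite{Kurakin,Madry}. These attacks can also fail, because the gradient of a ReLU net at one point may say little about nearby points \cite{Athalye}. One would like to know for which nets, and up to what strength $\e$, they are guaranteed to work.

Dou, Osher and Wang \cite{DOW} gave a guarantee for arbitrary weights. The untargeted FGSM does not decrease the loss if every ReLU keeps its sign during the attack, and the targeted FGSM satisfies a similar statement for small $\e$. Their explicit bound on $\e$ is governed by the smallest pre-activation in the net, and for a CNN on a noisy $n$-pixel image it is $O(1/n)$. They left open the quantitative relation between $\e$ and the loss.

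Later guarantees allow ReLUs to change sign, but restrict the weights. Gradient attacks flip the output of fully connected nets with random weights \cite{DS,BCGT,BBC,MW}. Random CNN have adversarial examples \cite{Daniely}, and Daniely and Mehalel \cite{DM} showed that one gradient step of Euclidean length $O(1)$ finds them. Their theorem is for two classes, a $C^2$ activation, Gaussian weights in all layers, and channel numbers at least logarithmic in the image size. Andriushchenko and Flammarion \cite{AF} bounded the alignment of nearby gradients for a random CNN with one hidden layer. There are also results for two-layer nets produced by particular training dynamics \cite{WUMA,VYS}. We know of no earlier guarantee beyond the linear region for deep CNN with arbitrary weights.

In this paper we keep the weights arbitrary and let the input carry noise of scale $\sigma$, in the spirit of smoothed analysis \cite{ST}. We prove the following for $k$ classes.
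\begin{enumerate}
\item For any filters and any linear output layer, FGSM raises the loss $L$ by at least $(1-\tau)\e\|\nabla L\|_1$, except with probability $Ck\e/(\sigma\tau)$, for $0<\tau\le1$. The constant $C$ is explicit and depends only on the filters. It does not depend on $n$, the image or the output layer. This is our main result, Theorem~\ref{thm:main}.
\item With fully connected hidden layers after the convolutions, the admissible strength has order $\sigma/\sqrt n$ (Theorem~\ref{thm:dense}). Neither range can be enlarged (Proposition~\ref{prop:sharp}).
\item In these ranges, gradient sign attacks are nearly optimal among all $\ell_\infty$ attacks (Theorems~\ref{thm:det} and~\ref{thm:target}). With global average pooling and arbitrary weights, the iterated attack reaches every class that has probability at least $\beta$ under the noise, with strength $O(\sqrt{(k+\log(1/\beta))/n})$ (Theorem~\ref{thm:pool}).
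\item If the output layer is Gaussian and the filters respond to a positive fraction of the pixels, then one targeted step reaches every class, for all $\e$ between $C\sqrt{\log(k)/n}$ and $c\sigma$ (Theorem~\ref{thm:gauss}). Here the attacker can supply the noise. This gives the Euclidean length $O(1)$ of \cite{DM} for ReLU, for nonrandom filters and for a prescribed target.
\end{enumerate}
Our regime is that of fixed filters and large images, so we do not recover the theorems above in which the widths grow. The constant $C$ can be very large for a deep net. Proposition~\ref{prop:sharp} shows that it must depend on the filters.

Section~\ref{sec:attacks} defines the attacks, the nets and the inputs. Sections~\ref{sec:untargeted} and~\ref{sec:targeted} treat the untargeted and the targeted attacks, each in three cases. Section~\ref{sec:end} concludes.

\section{Adversarial Attacks}\label{sec:attacks}
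Let $f:\R^n\to\R^k$, $k\ge2$, be the logits of a ReLU net. An image $x$ is \emph{in class} $t$ if $f_t(x)>f_j(x)$ for all $j\ne t$. The loss for the label $y$ is $L(x,y)=-\log\softmax(f(x))_y$. We write $Q$ for the unit $\ell_\infty$ ball in the relevant dimension. The untargeted FGSM and the FGSM with target $t$ are
\begin{align}
x'&=x+\e\,\sign(\nabla_xL(x,y)),\label{eq:fgsm}\\
x'&=x-\e\,\sign(\nabla_xL(x,t)),\label{eq:tfgsm}
\end{align}
where $\sign(0)=0$. The targeted iterated FGSM (IFGSM) with budget $\e$ and step $\alpha$ is
\begin{equation}\label{eq:ifgsm}
x^{(0)}=x,\qquad x^{(m+1)}=\mathrm{Clip}_{x,\e}\big\{x^{(m)}-\alpha\,\sign(\nabla_xL(x^{(m)},t))\big\},
\end{equation}
where $\mathrm{Clip}_{x,\e}$ is the coordinatewise projection onto $x+\e Q$. As in the analysis of \cite{DOW}, perturbed pixels are not confined to $[0,1]$.

The map $f$ is continuous, and $\R^n$ is covered by finitely many \emph{pieces}, that is, closed convex polyhedra with nonempty interior on which $f$ is affine. We write $J(z)$ for the Jacobian of a piece containing $z$. It is unique for almost every $z$. At other points any choice may be used for the gradient, and a statement about all $z$ covers all choices.

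\paragraph{Convolutional nets.}
Let $\phi:\R^n\to\R^N$ be the output of the convolutional layers. Each feature $\phi_a$ depends only on a nonempty set $F_a$ of pixels, its receptive field. (Each input coordinate counts as a pixel.) The \emph{window} of pixel $i$ is
\[
B_i=\{i\}\cup\bigcup_{a:\,i\in F_a}F_a,\qquad\text{and we put } d=\max_i|B_i|.
\]
Note that $j\in B_i$ if and only if $i\in B_j$. The \emph{local map} at $i$ sends $z_{B_i}$ to $(\phi_a(z))_{a:\,i\in F_a}$. Fix a finite cover of $\R^{B_i}$ by closed convex polyhedra, with nonempty disjoint interiors, on which the local map is affine. We call them the \emph{cells} at $i$. When $z_{B_i}$ is interior to a cell $P$, the derivative $\partial_i\phi(z)$ equals a constant vector $u_{i,P}$.

Let $r\in(0,1]$ be such that, for every cell $P$ and every $z\in P$,
\begin{equation}\label{eq:thick}
P\ \text{contains a cube } z'+rQ\ \text{with } \|z'-z\|_\infty\le1.
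\end{equation}
We call $r$ the \emph{thickness}. To see that it exists, write $P$ as the sum of a cone and a polytope $K$ with nonempty interior. If $z=p+w$ with $p\in K$ and $w$ in the cone, then $P\supset z+\theta(K-p)$, where $\theta=\min(1,1/\operatorname{diam}_\infty K)$.

By \emph{fixing the filters} we mean fixing the architecture, weights and biases of the convolutional layers, while the image size varies. Strides, padding, local max or average pooling, and skip connections are allowed. By weight sharing, a local map is determined by the channel of the pixel, its position relative to the strides, and its position relative to nearby borders. So, up to relabeling of coordinates, only finitely many local maps occur over all $i$ and $n$. We use the same cells for equal local maps. Then $d$, $1/r$, the number of cells at a pixel and $\|u_{i,P}\|_2$ are all bounded independently of $n$.

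\paragraph{Inputs.}
Throughout, $0<\sigma\le1$. A random vector is \emph{$\sigma$-regular} if it has a positive density $p$ with
\[
|\log p(z)-\log p(z')|\le\|z-z'\|_1/\sigma\qquad\text{for all } z,z'.
\]
Its coordinates need not be independent. The basic example is
\begin{equation}\label{eq:noise}
x=x_0+\sigma\xi,
\end{equation}
where $x_0$ is any image and the $\xi_i$ are independent with density $\frac12e^{-|t|}$. Mixtures of $\sigma$-regular laws are $\sigma$-regular. Hence \eqref{eq:noise} is also $\sigma$-regular when $x_0$ is drawn from any data distribution, independently of $\xi$.

\section{Analysis of the Untargeted FGSM}\label{sec:untargeted}
\subsection{Case 1. Any ReLU net at a fixed image}
Put $J=J(x)$, $Z=JQ$ and $G(\lambda)=\|J^T\lambda\|_1$ for $\lambda\in\R^k$. Thus $G$ is the support function of the symmetric convex set $Z$. The \emph{distortion} $\eta(x,\e)$ is the least $\eta\ge0$ such that
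\begin{equation}\label{eq:eta}
\|(J(z)-J)^T\lambda\|_1\le\eta\,G(\lambda)\qquad\text{for all } z\in x+\e Q,\ \lambda\in\R^k,
\end{equation}
and it is $\infty$ if there is no such number. It is nondecreasing in $\e$. Condition \eqref{eq:eta} is a multiclass $\ell_1$ version of the gradient stability condition used in \cite{BCGT,BBC}. Its consequences below are elementary. The main work, in Cases 2 and 3, is to establish it for arbitrary weights.

\begin{theorem}\label{thm:det}
Suppose $\eta=\eta(x,\e)\le1$.
\begin{enumerate}
\item[(a)] The attack \eqref{eq:fgsm} satisfies $L(x',y)\ge L(x,y)+(1-\eta)\,\e\,\|\nabla_xL(x,y)\|_1$.
\item[(b)] Suppose $x$ is in class $y$, and $x+\delta$ is not, where $\|\delta\|_\infty<\frac{1-\eta}{1+\eta}\e$. Then, for some $j\neq y$, the image $x+\e\sign(\nabla(f_j-f_y)(x))$ is not in class $y$. For $k=2$ this image is \eqref{eq:fgsm}.
\item[(c)] $(1-\eta)\e Z\subset f(x+\e Q)-f(x)\subset(1+\eta)\e Z$.
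\end{enumerate}
\end{theorem}

\begin{proof}
Let $z,z'\in x+\e Q$. Split the segment between them into finitely many parts, each inside a piece, and apply \eqref{eq:eta} to each part. This gives
\begin{equation}\label{eq:basic}
|\ip{\lambda}{f(z')-f(z)-J(z'-z)}|\le\eta\,\|z'-z\|_\infty\,G(\lambda)\qquad\text{for all }\lambda.
\end{equation}

(a) Take $\lambda=\softmax(f(x))-e_y$, so that $\nabla_xL(x,y)=J^T\lambda$. The loss is a convex function of the logits. Hence
\[
L(x',y)-L(x,y)\ge\ip{\lambda}{f(x')-f(x)}\ge\e G(\lambda)-\eta\e G(\lambda).
\]

(b) Choose $j\ne y$ with $f_j(x+\delta)\ge f_y(x+\delta)$, and put $\lambda=e_j-e_y$. By \eqref{eq:basic},
\[
0<f_y(x)-f_j(x)\le(1+\eta)\|\delta\|_\infty G(\lambda)<(1-\eta)\e G(\lambda).
\]
The stated step raises $f_j-f_y$ by at least the last quantity.

(c) Inequality \eqref{eq:basic} says that $f(z')-f(z)-J(z'-z)\in\eta\|z'-z\|_\infty Z$. This gives the second inclusion. The first is trivial for $\eta=1$, and for $\eta<1$ we use the iteration of Graves \cite{Graves}. Let $w\in(1-\eta)\e Z$ and $z_0=x$. Suppose the residual $f(x)+w-f(z_m)$ lies in $\eta^m(1-\eta)\e Z$. Write it as $J\delta_m$ with $\|\delta_m\|_\infty\le\eta^m(1-\eta)\e$, and put $z_{m+1}=z_m+\delta_m$. The steps have total length at most $\e$, so $z_{m+1}\in x+\e Q$, and the next residual lies in $\eta^{m+1}(1-\eta)\e Z$. The limit $z$ satisfies $f(z)=f(x)+w$.
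\end{proof}

\begin{remark}
Part (a) uses \eqref{eq:eta} only on the segment from $x$ to $x'$. Under the sign hypothesis of \cite{DOW}, $f$ is affine near that segment, so \eqref{eq:eta} holds there with $\eta=0$. This recovers their untargeted theorems.
\end{remark}

\subsection{Case 2. Convolutional layers followed by linear and softmax output layers}
Consider the net
\begin{equation}\label{eq:cnn}
f(x)=A\phi(x)+b,\qquad A\in\R^{k\times N},\ b\in\R^k.
\end{equation}
This includes global average pooling followed by a linear layer, as in ResNets. We make no assumption on $A$ or on the size of the gradient.

\begin{theorem}\label{thm:main}
For any net \eqref{eq:cnn}, any $\sigma$-regular input $x$ and any $\e>0$,
\begin{equation}\label{eq:main}
\E\left[\frac{\eta(x,\e)}{1+\eta(x,\e)}\right]\le\frac{12\,d^3k\,\e}{r\sigma},
\end{equation}
where the ratio is $1$ if $\eta(x,\e)=\infty$. Consequently, for $0<\tau\le1$, with probability at least $1-24d^3k\e/(r\sigma\tau)$ we have $\eta(x,\e)\le\tau$. On this event, for every label $y$ and every $\e'\le\e$, the untargeted FGSM of strength $\e'$ satisfies
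\[
L(x',y)\ge L(x,y)+(1-\tau)\,\e'\,\|\nabla_xL(x,y)\|_1 .
\]
\end{theorem}

\begin{proof}
Put $\Gamma=12d/(r\sigma)$. We may assume $\Gamma\e\le1$, since otherwise \eqref{eq:main} is trivial. We need two lemmas. Let $\partial_\e P$ be the set of points within $\ell_\infty$ distance $\e$ of the boundary of $P$. The first lemma compares this layer with the cell itself, however unlikely the cell is.

\begin{lemma}\label{lem:layer}
Let $\mu$ be a $\sigma$-regular law on $\R^{B_i}$, let $P$ be a cell at $i$, and let $\Gamma\e\le1$. Then $\mu(\partial_\e P)\le\Gamma\e\,\mu(P)$.
\end{lemma}
\begin{proof}
Put $P^+=P+\e Q$ and $P_\rho=\{z:z+\rho Q\subset P\}$. Up to a null set, $\partial_\e P\subset P^+\setminus P_\e$. Let $\Pi$ be the Euclidean projection onto the nonempty closed convex set $P_r$, and define
\[
\Phi(z)=(1-\theta)z+\theta\,\Pi z,\qquad\theta=\frac{2\e}{r+\e}.
\]
Let $z=p+w$ with $p\in P$ and $\|w\|_\infty\le\e$. By convexity $(1-\theta)p+\theta\Pi z\in P_{\theta r}$. Since $\theta r-(1-\theta)\e=\e$, we get $\Phi(P^+)\subset P_\e$.

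By \eqref{eq:thick}, such a $z$ is within $\ell_\infty$ distance $1+\e$ of $P_r$. Therefore
\[
\|\Phi(z)-z\|_1\le\theta\sqrt d\,\|\Pi z-z\|_2\le\theta d(1+\e).
\]
The projection is monotone, so $\|\Phi(z)-\Phi(z')\|_2\ge(1-\theta)\|z-z'\|_2$. Thus the Lipschitz map $\Phi$ is injective, and $|\det D\Phi|\ge(1-\theta)^d$ almost everywhere. A change of variables gives
\[
\mu(P_\e)\ge(1-\theta)^d\,e^{-\theta d(1+\e)/\sigma}\,\mu(P^+).
\]
As $\e\le r/12$, both $-\log(1-\theta)$ and $\theta(1+\e)$ are at most $3\e/r$. Hence $\mu(P^+)\le e^{\Gamma\e/2}\mu(P_\e)\le(1+\Gamma\e)\mu(P_\e)$, and the lemma follows.
\end{proof}

The second lemma is the known bound on total $\ell_1$ sensitivity; see, e.g., \cite{WY}. For the rest of the proof, $0/0=0$.

\begin{lemma}\label{lem:sens}
For any finite family of vectors $g_i\in\R^k$,
\[
\sum_i\sup_\lambda\frac{|\ip{\lambda}{g_i}|}{\sum_j|\ip{\lambda}{g_j}|}\le k .
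\]
\end{lemma}
\begin{proof}
The vectors $(\ip{\lambda}{g_i})_i$ form a subspace of $\ell_1$ of dimension at most $k$. It has an Auerbach basis $(b^l)$, which means that $\|b^l\|_1=1$ and $\max_l|c_l|\le\|\sum_lc_lb^l\|_1$ for all coefficients $c_l$. So the $i$th supremum is at most $\sum_l|b^l_i|$. Now sum over $i$.
\end{proof}

We return to the theorem. Put $v_{i,P}=Au_{i,P}$. Almost surely each $x_{B_i}$ is interior to a cell $P_i$, and the $i$th column of $J$ is $g_i=v_{i,P_i}$. Define the seminorms
\begin{equation}\label{eq:R}
o_i(\lambda)=\max_{P:\ P\cap(x_{B_i}+\e Q)\ne\emptyset}|\ip{\lambda}{v_{i,P}-g_i}|,\qquad R(\lambda)=\sum_io_i(\lambda).
\end{equation}
The $i$th column of any $J(z)$ equals $v_{i,P}$ for some cell $P$ containing $z_{B_i}$, as one sees by approaching $z$ through generic points of the piece. So the left side of \eqref{eq:eta} is at most $R(\lambda)$. Also, if a cell $P\neq P_i$ meets $x_{B_i}+\e Q$, then a segment from $x_{B_i}$ to a point of this intersection meets the boundaries of both cells. Thus
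\begin{equation}\label{eq:cross}
P\ne P_i\ \text{ and }\ P\cap(x_{B_i}+\e Q)\ne\emptyset\quad\Longrightarrow\quad x_{B_i}\in\partial_\e P\cap\partial_\e P_i .
\end{equation}

Each window meets at most $d^2$ windows, itself included. By greedy coloring, the pixels split into at most $d^2$ groups such that the windows within a group are disjoint. Fix a group $I$, and put
\[
R_I=\sum_{i\in I}o_i,\qquad G_I(\lambda)=\sum_{i\in I}|\ip{\lambda}{g_i}|,\qquad \Theta_I=\sup_\lambda\frac{R_I(\lambda)}{R_I(\lambda)+G_I(\lambda)}.
\]
We claim that $\E\Theta_I\le k\Gamma\e$.

The denominator of $\Theta_I$ is random and need not concentrate. We therefore measure each pixel against the other pixels of its group. For $i\in I$ and $v\in\R^k$, let
\[
N_i(\lambda)=\sum_{j\in I\setminus\{i\}}|\ip{\lambda}{g_j}|,\qquad
\psi_i(v)=\sup_\lambda\frac{|\ip{\lambda}{v}|}{|\ip{\lambda}{v}|+N_i(\lambda)} .
\]
The function $\psi_i$ depends only on the pixels outside $B_i$. It satisfies $\psi_i(v-v')\le\psi_i(v)+\psi_i(v')$, because $t\mapsto t/(t+N_i(\lambda))$ is nondecreasing and subadditive on $[0,\infty)$. Using $R_I+G_I\ge o_i+N_i$ and then \eqref{eq:cross}, we obtain
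\[
\Theta_I\le\sum_{i\in I}\sup_\lambda\frac{o_i(\lambda)}{o_i(\lambda)+N_i(\lambda)}
\le\sum_{i\in I}\sum_P\psi_i(v_{i,P})\,\one\{x_{B_i}\in\partial_\e P\}.
\]
In the $i$th term, condition on the pixels outside $B_i$. This fixes $\psi_i$, and the conditional law of $x_{B_i}$ is $\sigma$-regular. Lemma~\ref{lem:layer} gives
\[
\E\Theta_I\le\Gamma\e\;\E\sum_{i\in I}\sum_P\psi_i(v_{i,P})\,\one\{x_{B_i}\in P\}
=\Gamma\e\;\E\sum_{i\in I}\psi_i(g_i).
\]
Now $\psi_i(g_i)=\sup_\lambda|\ip{\lambda}{g_i}|/G_I(\lambda)$, so the last sum is at most $k$ by Lemma~\ref{lem:sens}. This proves the claim.

Let $\Theta=\max_I\Theta_I$. Then $\E\Theta\le d^2k\Gamma\e$. Summing over the groups gives $R\le\Theta(R+G)$, and hence $\eta/(1+\eta)\le\Theta$. This proves \eqref{eq:main}. The other statements follow from Markov's inequality and Theorem~\ref{thm:det}(a).
\end{proof}

\begin{remark}
The law of $x$ enters only through Lemma~\ref{lem:layer}. Suppose instead that $x$ is an image in $[0,1]^n$ plus independent $N(0,\sigma^2)$ pixel noise. Then the probabilities of the cells are bounded below, and each $\partial_\e P$ lies in a bounded number of slabs of width $O(\e)$. So the lemma holds with some $\Gamma$ depending only on the filters and $\sigma$, and \eqref{eq:main} holds with right side $d^2k\Gamma\e$.
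\end{remark}

\subsection{Case 3. Convolutional layers followed by fully connected ReLU layers}
Next let
\begin{equation}\label{eq:dense}
f=H\circ f^0,\qquad f^0(x)=A\phi(x)+b\in\R^{k_0},
\end{equation}
where $H$ is a fully connected ReLU net. Fix $D$ hyperplanes in $\R^{k_0}$ such that $H$ is affine on each region of their arrangement. If $H$ has $w$ ReLUs, one can take $D\le w2^w$ whatever the weights, with one hyperplane for each ReLU and each activation pattern. Let $\eta^0$ be the distortion of $f^0$.

\begin{theorem}\label{thm:dense}
For any net \eqref{eq:dense} and any input \eqref{eq:noise},
\[
\P\big(\eta(x,\e)>\eta^0(x,\e)\big)\le\Big(\frac{72d^3k_0}{r}+20D\Big)\Big(\frac{\e\sqrt n}{\sigma}\Big)^{1/2}.
\]
Hence $\eta(x,\e)\le\tau\le1$, except with this probability plus $24d^3k_0\e/(r\sigma\tau)$.
\end{theorem}

\begin{proof}
We may assume $\e\sqrt n\le\sigma$. Put $\rho=(\sigma\e\sqrt n)^{1/2}$, so that $\e\le\rho\le\sigma$. Introduce the auxiliary image $\tilde x=x+\rho\zeta$, where the $\zeta_i$ are independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. Call $\tilde x$ \emph{good} if $\eta^0(\tilde x,2\rho)\le1/2$. Since $\tilde x$ is $\sigma$-regular, \eqref{eq:main} shows that it is good except with probability $72d^3k_0\rho/(r\sigma)$. Almost surely $\tilde x+2\rho Q$ contains a neighborhood of $x+\e Q$.

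Fix one of the hyperplanes, $\{v:\ip{\lambda}{v}=c\}$, and a good $\tilde x$. Put
\[
F=\ip{\lambda}{f^0}-c,\qquad g=\|\nabla F(\tilde x)\|_1,\qquad\chi=\sign(\nabla F(\tilde x)).
\]
If $g=0$, then $F$ is constant on $\tilde x+2\rho Q$. If $g>0$, then $\|\nabla F\|_1\le3g/2$ and $\ip{\chi}{\nabla F}\ge g/2$ on this cube. In that case $F$ can vanish on $x+\e Q$ only if $|F(x)|<2\e g$. We bound the probability of this event.

Given $\tilde x$, the coordinates of $x$ are independent. Their densities are Lipschitz, are supported on $[\tilde x_i-\rho,\tilde x_i+\rho]$, and vanish at the endpoints. The logarithmic derivatives of these densities, evaluated at $x_i$, are
\[
S_i=-\frac{\sign(\xi_i)}{\sigma}+\frac\pi\rho\tan\frac{\pi\zeta_i}2 .
\]
The $S_i$ are conditionally independent with conditional mean zero. Since $\E\tan^2(\pi\zeta_i/2)=1$, we have $\E S_i^2\le(5/\rho)^2$. Let $h$ be the function $F/g$ truncated to $[-2\e,2\e]$. Integration by parts gives
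\[
\tfrac12\P\big(|F(x)|<2\e g\mid\tilde x\big)\le\E\big[\ip{\chi}{\nabla h(x)}\mid\tilde x\big]
=-\E\Big[h(x)\sum_i\chi_iS_i\Bigm|\tilde x\Big]\le2\e\Big(\sum_i\E[S_i^2\mid\tilde x]\Big)^{1/2}.
\]
Average over the good $\tilde x$ with $g>0$, and use Jensen's inequality. The event has probability at most $20\e\sqrt n/\rho$.

So, except with probability $72d^3k_0\rho/(r\sigma)+20D\e\sqrt n/\rho$, each of the $D$ functions $F$ has constant sign, possibly zero, on a neighborhood of $x+\e Q$. On that neighborhood $f$ is an affine function of $f^0$, and \eqref{eq:eta} gives $\eta\le\eta^0$. Substituting $\rho$ proves the first claim. The second follows from Theorem~\ref{thm:main}.
\end{proof}

\subsection{Remark on the range of the attack strength}
The explicit bounds of \cite{DOW} require $\e<|W_1x|_{\min}/\|W_1\|_\infty$, where $|W_1x|_{\min}$ is the smallest absolute pre-activation in the first layer. Fix $\sigma$ and a nonzero first layer, and take the input \eqref{eq:noise} with $x_0\in[0,1]^n$. Disjoint patches give order $n$ independent pre-activations whose densities are bounded below near $0$. So, for $\e\le1$, this requirement holds with probability at most $e^{-cn\e}$.

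Theorems~\ref{thm:main} and~\ref{thm:dense} replace the order $1/n$ by $1$ and $n^{-1/2}$. We now show that the scale $r\sigma$, the factor $k$ and the order $n^{-1/2}$ are each necessary. In all three examples $f_1=0$, the label is $y=1$, and the input has the form \eqref{eq:noise}.

\begin{proposition}\label{prop:sharp}
The untargeted FGSM strictly decreases the loss in the following cases.
\begin{enumerate}
\item[(a)] For each $r\le1/4000$, on a net \eqref{eq:cnn} with $d=k=2$ and thickness $r$, with probability tending to $1$ as $n\to\infty$, for each $\e\in[4000r\sigma,\sigma]$.
\item[(b)] For each $\e\le\sigma/n$, on a net \eqref{eq:cnn} with $d=r=1$ and $k=n+1$, with probability at least $(k-1)\e/(40\sigma)$.
\item[(c)] On a net \eqref{eq:dense} with $d=r=k_0=D=1$, with probability at least $1-8\sigma^2/(n\e^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The nets below are positively homogeneous, so we may rescale and take $\sigma=1$.

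(a) Put $\omega=4r$. Take two input channels $(u,v)$, with clean value $(0,44)$ at each of $n/2$ positions. Let $f_2$ be the average over the positions of the feature
\[
F(u,v)=u-\min(u_+/\omega,\ v_+),\qquad t_+=\max(t,0).
\]
The cells are the cones $\{v\le0\}$, $\{u\le0\le v\}$, $\{0\le\omega v\le u\}$ and $V=\{0\le u\le\omega v\}$. They contain the cubes of radius $\omega/4$ centered at $(0,-1)$, $(-1,1)$, $(1,1/4)$ and $(\omega/2,1)$, respectively. This gives \eqref{eq:thick}.

Outside $V$, the attack raises $u$ by $\e$, and $F$ increases by at most $2\e$. Inside $V$, it increases by at most $v$. On the event $\mathcal E=\{-\e/2\le u<0,\ 44\le v\le88\}$, the attack leaves $v$ unchanged and $u+\e\ge\omega v$, so $F$ changes by $\e-v$. For $\e\le1$ we have $\P(\mathcal E)\ge\e/11$. Also $\E[v\one_V]\le\frac\omega2\E v^2=969\omega$. The expected change of $F$ is therefore at most $2\e+969\omega-4\e\le-\e$. The law of large numbers finishes the proof.

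(b) Take $x_0=0$ and $f_{j+1}(x)=-K|x_j|$, where $e^{K\e/2}>n$. The loss is $\log(1+\sum_je^{-K|x_j|})$, and the attack replaces $|x_j|$ by $||x_j|-\e|$. Suppose one $|x_j|$ is at most $\e/4$ and all the others are at least $2\e$. Then the sum falls from at least $e^{-K\e/4}$ to at most $ne^{-3K\e/4}$. This event has probability $n(1-e^{-\e/4})e^{-2\e(n-1)}\ge n\e/40$.

(c) Take $x_0=0$ and $f_2(x)=-|\bar x|$, where $\bar x$ is the mean of the pixels. The loss decreases when $0<2|\bar x|<\e$. Since $\E\bar x^2=2/n$, Chebyshev's inequality gives the claim.
\end{proof}

\section{Targeted Fast Gradient Sign Method}\label{sec:targeted}
One targeted step need not reach a nearby class, even for a linear net. Take
\[
f(u,v)=(\gamma+3u+v,\ \gamma-2u+v,\ 0),\qquad\gamma>0,
\]
with $x=0$ and $t=3$. Class $3$ contains $(0,-2\gamma)$. But \eqref{eq:tfgsm} gives $x'=(-\e,-\e)$, where $f_2>f_3$ for every $\e$. For arbitrary weights we therefore use the iterated attack to reach the target. In Case 3 we show that one step suffices for most output layers.

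\subsection{Case 1. Any ReLU net at a fixed image}
Put $\Lambda=\max_{j,l}\|\nabla f_j(x)-\nabla f_l(x)\|_1$. The hypotheses on $\eta$ in the next theorem are supplied by Theorems~\ref{thm:main} and~\ref{thm:dense}.

\begin{theorem}\label{thm:target}
Let $\eta=\eta(x,\e)$, and let $t$ be any class.
\begin{enumerate}
\item[(a)] If $\eta\le1$, the attack \eqref{eq:tfgsm} satisfies
\[
L(x',t)\le L(x,t)-(1-\eta)\,\e\,\|\nabla_xL(x,t)\|_1+\tfrac12\e^2\Lambda^2 .
\]
\item[(b)] If $\eta\le1/8$ and $0<\alpha\le\e$, the attack \eqref{eq:ifgsm} satisfies
\[
L(x^{(M)},t)\le\min_{\|\delta\|_\infty\le(1-8\eta)\e}L(x+\delta,t)+e^{-M\alpha/(2\e)}L(x,t)+\tfrac13\alpha\e\Lambda^2 .
\]
\item[(c)] Let $\eta\le1/8$, and suppose some image in $x+(1-8\eta)\e Q$ is in class $t$, with margin $f_t-\max_{j\ne t}f_j\ge\gamma>0$. Run \eqref{eq:ifgsm} with the loss $L_T$ of the logits $Tf$, where $T=\log(4k)/\gamma$. Then $x^{(M)}$ is in class $t$ whenever
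\[
0<\alpha\le\e,\qquad 2\alpha\e T^2\Lambda^2\le1,\qquad M\ge\frac{2\e}{\alpha}\log\big(5L_T(x,t)\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $L(z)=L(z,t)$. Let $z,z^+\in x+\e Q$ and $\lambda=\softmax(f(z))-e_t$. By \eqref{eq:basic}, the entries of $\Delta=f(z^+)-f(z)$ lie in an interval of length $(1+\eta)\Lambda\|z^+-z\|_\infty$. Hoeffding's lemma, applied to $\Delta_j$ with $j$ drawn from $\softmax(f(z))$, gives
\begin{equation}\label{eq:smooth}
L(z^+)\le L(z)+\ip{\lambda}{\Delta}+\tfrac18(1+\eta)^2\Lambda^2\|z^+-z\|_\infty^2 .
\end{equation}
Part (a) follows from \eqref{eq:basic} and \eqref{eq:smooth} with $z=x$ and $z^+=x'$.

For (b), we compare a clipped step with a Frank--Wolfe step; see \cite{CZYG} for Frank--Wolfe attacks. Let $z=x^{(m)}$, $z^+=x^{(m+1)}$, $g=J(z)^T\lambda$ and $G=G(\lambda)$. Coordinate $i$ can move a distance $h_i=\e+\sign(g_i)(z_i-x_i)\in[0,2\e]$ in its descent direction before it is clipped. Hence
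\[
\ip{g}{z^+-z}=-\sum_i|g_i|\min(\alpha,h_i)\le-\frac{\alpha}{2\e}\big(\e\|g\|_1+\ip{g}{z-x}\big).
\]
By \eqref{eq:eta} and \eqref{eq:basic},
\begin{gather*}
\|g\|_1\ge(1-\eta)G,\qquad\ip{g}{z-x}\ge\ip{\lambda}{f(z)-f(x)}-2\eta\e G,\\
\ip{\lambda}{\Delta}\le\ip{g}{z^+-z}+2\eta\alpha G .
\end{gather*}
Together these give
\[
\ip{\lambda}{\Delta}\le-\frac\alpha{2\e}\Big[(1-7\eta)\e G+\ip{\lambda}{f(z)-f(x)}\Big].
\]
Let $z^*$ minimize $L$ on $x+(1-8\eta)\e Q$. By \eqref{eq:basic},
\[
\ip{\lambda}{f(x)-f(z^*)}\le(1+\eta)(1-8\eta)\e G\le(1-7\eta)\e G .
\]
So the bracket is at least $\ip{\lambda}{f(z)-f(z^*)}$, which is at least $L(z)-L(z^*)$ by convexity in the logits. With \eqref{eq:smooth}, we get
\[
L(z^+)-L(z^*)\le\Big(1-\frac\alpha{2\e}\Big)\big(L(z)-L(z^*)\big)+\tfrac18(1+\eta)^2\Lambda^2\alpha^2 .
\]
Iterating this, and using $L\ge0$ and $(1+\eta)^2/4\le1/3$, proves (b).

For (c), rescaling the logits leaves $\eta$ unchanged and multiplies $\Lambda$ by $T$. At the given image, $L_T\le ke^{-T\gamma}=1/4$. By (b), $L_T(x^{(M)},t)\le\frac14+\frac15+\frac16<\log2$. So class $t$ has softmax probability above $1/2$.
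\end{proof}

\subsection{Case 2. Arbitrary weights with global average pooling}
We now determine classes that are within reach. For a net \eqref{eq:cnn}, let
\[
W_i(\lambda)=\max_P|\ip{\lambda}{Au_{i,P}}|,\qquad W(\lambda)=\sum_iW_i(\lambda).
\]
Thus $W_i(\lambda)$ is the Lipschitz constant of $\ip{\lambda}{f}$ in pixel $i$. We say that the net has \emph{spread} $s$ if $W_i\le W/s$ for all $i$.

A net with circular padding and global average pooling is invariant under translations by multiples of its total stride, provided the stride divides the side lengths. So $W_i$ is constant along the orbits of these translations. Such a net has spread proportional to $n$, whatever its weights.

\begin{theorem}\label{thm:pool}
Fix the filters and $\sigma$. There are $c,C>0$ with the following property. Take any net \eqref{eq:cnn} of spread $s$, any input \eqref{eq:noise} with $x_0\in[0,1]^n$, any $\beta\in(0,1)$, and
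\[
C\sqrt{\frac{k+\log(1/\beta)}{s}}\le\e\le c .
\]
Then, with probability at least $1-\beta$, both of the following hold.
\begin{enumerate}
\item[(a)] $\eta(x,\e)\le C\e\le1/16$.
\item[(b)] Every class that has probability at least $\beta$ under the law \eqref{eq:noise} meets $x+\frac\e2Q$. Hence the attack of Theorem~\ref{thm:target}(c) reaches it.
\end{enumerate}
\end{theorem}

Concentration of measure has been used before to show that adversarial examples exist \cite{FFF,MDM}. Here it is combined with the distortion bound, so that the gradient attack finds them.

\begin{proof}
Let $R$ be as in \eqref{eq:R}, and take $c\le\min(1,1/\Gamma)$. There are finitely many types of cells and $x_0\in[0,1]^n$, so $\P(x_{B_i}\in P)\ge q$ for all $i$ and $P$, where $q\in(0,1]$ depends only on the filters and $\sigma$. By \eqref{eq:cross},
\[
o_i(\lambda)\le\sum_P|\ip{\lambda}{v_{i,P}}|\,\one\{x_{B_i}\in\partial_\e P\}.
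\]
With Lemma~\ref{lem:layer}, the seminorms $G$ and $R$ therefore satisfy
\[
G\le W,\qquad R\le2W,\qquad\E G\ge qW,\qquad\E R\le\Gamma\e W .
\]
If $W(\lambda)=0$, then $\ip{\lambda}{f}$ is constant. We work modulo such $\lambda$, so that $W$ is a norm. Let $\mathcal N$ be a $(q/4)$-net of its unit sphere, with $|\mathcal N|\le(12/q)^k$.

(a) Fix $\lambda\in\mathcal N$. Changing pixel $j$ changes $G(\lambda)$ and $R(\lambda)$ by at most $2\sum_{i\in B_j}W_i(\lambda)$. The squares of these bounds sum to at most $4d^2\sum_iW_i(\lambda)^2\le4d^2/s$. By McDiarmid's inequality \cite{BLM}, a deviation of size $\e$ from the mean, in a given direction, has probability at most $e^{-\e^2s/(2d^2)}$. Take $c\le q/4$. For $C$ large, with probability at least $1-\beta/2$, we have $G\ge3q/4$ and $R\le(\Gamma+1)\e$ on all of $\mathcal N$. Approximation by the net then gives
\begin{equation}\label{eq:GW}
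G\ge\frac q2W,\qquad R\le2(\Gamma+1)\e W .
\end{equation}
Thus $\eta\le4(\Gamma+1)\e/q$. This proves (a), after enlarging $C$ and then decreasing $c$.

(b) Fix $\lambda\in\mathcal N$, put $F=\ip{\lambda}{f(x)}$, and reveal the $\xi_i$ one at a time. Given the past, the $i$th martingale difference of $F$ is a centered $\sigma W_i(\lambda)$-Lipschitz function of $\xi_i$. Let $\xi_i'$ be an independent copy of $\xi_i$. By symmetrization, for $|\theta|\le s/2$, the conditional moment generating function of this difference is at most
\[
\E\cosh\big(\theta\sigma W_i(\lambda)(\xi_i-\xi_i')\big)=\big(1-\theta^2\sigma^2W_i(\lambda)^2\big)^{-2}\le e^{4\theta^2W_i(\lambda)^2}.
\]
Hence $\E e^{\theta(F-\E F)}\le e^{4\theta^2/s}$, and $\P(|F-\E F|>h)\le2e^{-h^2s/16}$ for $0<h\le4$. Take $h=q\e/32$, and pass from $\mathcal N$ to all $\lambda$ at the cost of a factor $2$. For $C$ large, the set
\[
\mathcal E=\Big\{z:\ |\ip{\lambda}{f(z)-\E f(x)}|\le\frac{q\e}{16}W(\lambda)\ \text{ for all }\lambda\Big\}
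\]
has probability at least $1-\beta/2$. So every class of probability at least $\beta$ contains some $z\in\mathcal E$. If $x\in\mathcal E$ and \eqref{eq:GW} holds, then
\[
|\ip{\lambda}{f(z)-f(x)}|\le\frac{q\e}8W(\lambda)\le\frac\e4G(\lambda)\qquad\text{for all }\lambda .
\]
This says that $f(z)-f(x)\in\frac\e4Z$. By Theorem~\ref{thm:det}(c), some image in $x+\frac\e2Q$ has exactly the logits $f(z)$. Finally $\e/2\le(1-8\eta)\e$, so Theorem~\ref{thm:target}(c) applies.
\end{proof}

\subsection{Case 3. Arbitrary filters followed by a Gaussian output layer}
Call pixel $i$ \emph{live} at $x_0$ if $(x_0)_{B_i}$ lies in a cell $P$ with $u_{i,P}\ne0$. A pixel fails to be live only if $\phi$ ignores it throughout a neighborhood of $x_0$. Some condition of this kind is needed, since zero filters cannot be attacked. Let $\e_t$ be the $\ell_\infty$ distance from $x$ to class $t$.

\begin{theorem}\label{thm:gauss}
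Fix the filters and $p_0>0$. There are $c,C>0$, independent of $\sigma$, with the following property. Let $x_0\in[0,1]^n$ have at least $p_0n$ live pixels, and let $x$ be given by \eqref{eq:noise}. In \eqref{eq:cnn}, let $2\le k\le cn$ and $b=0$, and let $A$ have i.i.d.\ centered Gaussian entries of positive variance, independent of $x$. Let $\beta\in(0,1)$. With probability at least $1-\beta-C/n$, simultaneously for all classes $t$ and all $\e>0$ with
\[
\min\Big\{3\e_t,\ C\sqrt{\frac{\log(k/\beta)}{n}}\Big\}\le\e\le c\sigma,
\]
the one-step targeted FGSM \eqref{eq:tfgsm} produces an image in class $t$.
\end{theorem}

\begin{proof}
The only property of $\softmax(f(x))$ that we use is that it is a positive probability vector. So we may take the variance to be $1$. Put $\tau=10^{-4}$. Let $\kappa\in(0,1/2)$ be a small constant, chosen below, and put $\e_0=\kappa/(2\Gamma)=\kappa r\sigma/(24d)$. We take $c$ so small that $c\sigma\le\e_0$. The constants $c_1,C_1,C_2,\dots$ depend only on the filters and $p_0$.

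\emph{Step 1: the noise.} Put $u_i=\partial_i\phi(x)$ and $S=\sqrt{2/\pi}\sum_i\|u_i\|_2\le C_1n$. Let $i$ be live, with cell $P$. By \eqref{eq:thick} and convexity, $P$ contains a cube of radius $r\sigma$ whose center is within $\sigma$ of $(x_0)_{B_i}$. Thus $\P(x_{B_i}\in P)\ge(re^{-2})^d$. The nonzero norms $\|u_{i,P}\|_2$ take finitely many values, so $\E S\ge2c_1n$.

Let $\mathcal B$ be the set of $i$ such that $x_{B_i}\in\partial_{\e_0}P$ for some cell $P$. Lemma~\ref{lem:layer} gives $\E|\mathcal B|\le\kappa n/2$. Changing one pixel changes $S$ and $|\mathcal B|$ by a bounded amount. By the inequalities of McDiarmid and Chebyshev, except with probability $O(1/n)$ for fixed $\kappa$,
\[
S\ge c_1n,\qquad|\mathcal B|\le\kappa n,\qquad\|\xi\|_2^2\le3n .
\]
We fix such an $x$.

\emph{Step 2: the output layer.} Define $R$ by \eqref{eq:R} with radius $\e_0$. For $\|\lambda\|_2=1$, the vector $\mathbf a=A^T\lambda$ is standard Gaussian. Hence $G(\lambda)=\sum_i|\ip{\mathbf a}{u_i}|$ has mean $S$. By \eqref{eq:cross}, only pixels in $\mathcal B$ contribute to $R$, so $\E R(\lambda)\le C_2\kappa n$.

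The vectors $u_{i,P}$ are supported on $U_i=\{a:i\in F_a\}$, and each feature belongs to at most $d$ of the sets $U_i$. So $\sum_i\|\mathbf a_{U_i}\|_2\le\sqrt{nd}\,\|\mathbf a\|_2$. It follows that $G(\lambda)$ and $R(\lambda)$ are $C_3\sqrt n$-Lipschitz functions of $\mathbf a$. By Gaussian concentration \cite{BLM}, each is within $\kappa n$ of its mean, except with probability $2e^{-\kappa^2n/(2C_3^2)}$.

Take a union bound over a $\kappa$-net of the unit sphere with at most $(3/\kappa)^k$ points. If $k\le cn$ with $c$ small in terms of $\kappa$, the failure probability is exponentially small in $n$. Since $G$ and $R$ are seminorms, we get $|G-S|\le C_4\kappa n$ and $R\le C_4\kappa n$ on the whole sphere. Choose $\kappa$ with $C_4\kappa\le\tau c_1$. Then
\begin{equation}\label{eq:round}
(1-\tau)S\|\lambda\|_2\le G(\lambda)\le(1+\tau)S\|\lambda\|_2\quad\text{for all }\lambda,\qquad\eta(x,\e_0)\le\frac{\tau}{1-\tau}.
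\end{equation}

\emph{Step 3: the attack.} Let $p=\softmax(f(x))$ and $\nu=(e_t-p)/\|e_t-p\|_2$. Since $\|e_t-p\|_2^2\le2(1-p_t)^2$, we have $\nu_t\ge1/\sqrt2$, while $\nu_j\le0$ for $j\ne t$. The attack is $x'=x+\e\chi$ with $\chi=\sign(J^T\nu)$.

Put $w=J\chi/S$. By \eqref{eq:round}, $\ip{\nu}{w}=G(\nu)/S\ge1-\tau$. Also $\|w\|_2\le1+\tau$, because $\ip{\lambda}{J\chi}\le G(\lambda)$ for all $\lambda$. Hence $\|w-\nu\|_2^2\le5\tau$. By \eqref{eq:basic}, for $\e\le\e_0$,
\[
\|f(x')-f(x)-\e S\nu\|_2\le(\sqrt{5\tau}+2\tau)\,\e S\le0.03\,\e S .
\]
So every difference $f_t-f_j$, $j\ne t$, increases by at least $(1/\sqrt2-0.03\sqrt2)\e S>\e S/2$. Put $\gamma_t=\max_jf_j(x)-f_t(x)$. We have shown that $x'$ is in class $t$ whenever $0<\e\le\e_0$ and $\e\ge2\gamma_t/S$.

\emph{Step 4: the two thresholds.} By \eqref{eq:basic} and \eqref{eq:round}, a perturbation $\delta\in\e_0Q$ changes each $f_t-f_j$ by at most $1.5\,S\|\delta\|_\infty$. So if $3\e_t\le\e\le\e_0$, then $\gamma_t\le1.5\,S\e_t\le\e S/2$, as required.

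For the other threshold, the finiteness of the list of local maps gives $\|\phi(x)\|_2^2\le C_5(n+\|x\|_2^2)\le C_6n$. The logits are $N(0,\|\phi(x)\|_2^2)$. With probability at least $1-\beta$, all of them have absolute value at most $\sqrt{2C_6n\log(2k/\beta)}$. Since $S\ge c_1n$, this gives $2\gamma_t/S\le C\sqrt{\log(k/\beta)/n}$ for all $t$.
\end{proof}

\begin{remark}[A given clean image]
The constants in Theorem~\ref{thm:gauss} do not depend on $\sigma$. So the attacker may add the noise as a random start, an idea due to Tram\`er et al.\ \cite{Tramer}. Take $\e=C\sqrt{\log(k/\beta)/n}$ and $\sigma=\e/c$, with $n$ large enough that $\sigma\le1$. With probability at least $1-\beta-C/n$, for every $t$, one targeted step from $x$ gives an image $x'$ in class $t$ with
\[
\|x'-x_0\|_2\le\sigma\sqrt{3n}+\e\sqrt n=O\big(\sqrt{\log(k/\beta)}\big).
\]
\end{remark}

\section{Concluding Remarks}\label{sec:end}
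On a CNN, FGSM does not need the ReLUs to keep their signs. For arbitrary weights and a noisy input, its guarantee extends from strength $O(1/n)$ to a constant strength when the output layer is linear, and to order $n^{-1/2}$ when fully connected hidden layers are present. Both orders are sharp. Within these ranges, gradient sign attacks nearly match the best possible attack.

Two questions remain. We do not know the right power of $d$ in \eqref{eq:main}. Also, the thickness $r$ is a worst case over all cells, and it is likely to be very pessimistic for trained deep nets. A bound in terms of an average over the cells could give useful numerical values at common image sizes.

\begin{thebibliography}{99}\small
\bibitem{AF} M. Andriushchenko and N. Flammarion, Understanding and improving fast adversarial training, NeurIPS, 2020.
\bibitem{Athalye} A. Athalye, N. Carlini and D. Wagner, Obfuscated gradients give a false sense of security, ICML, 2018.
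\bibitem{BBC} P. Bartlett, S. Bubeck and Y. Cherapanamjeri, Adversarial examples in multi-layer random ReLU networks, NeurIPS, 2021.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.
\bibitem{BCGT} S. Bubeck, Y. Cherapanamjeri, G. Gidel and R. Tachet des Combes, A single gradient step finds adversarial examples on random two-layers neural networks, NeurIPS, 2021.
\bibitem{CZYG} J. Chen, D. Zhou, J. Yi and Q. Gu, A Frank--Wolfe framework for efficient and effective adversarial attacks, arXiv:1811.10828.
\bibitem{Daniely} A. Daniely, Existence of adversarial examples for random convolutional networks via isoperimetric inequalities on $\mathbb{SO}(d)$, arXiv:2506.12613.
\bibitem{DM} A. Daniely and I. Mehalel, Most convolutional networks suffer from small adversarial perturbations, arXiv:2602.03415.
\bibitem{DS} A. Daniely and H. Schacham, Most ReLU networks suffer from $\ell^2$ adversarial perturbations, NeurIPS, 2020.
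\bibitem{DOW} Z. Dou, S. J. Osher and B. Wang, Mathematical analysis of adversarial attacks, arXiv:1811.06492.
\bibitem{FFF} A. Fawzi, H. Fawzi and O. Fawzi, Adversarial vulnerability for any classifier, NeurIPS, 2018.
\bibitem{Goodfellow} I. Goodfellow, J. Shlens and C. Szegedy, Explaining and harnessing adversarial examples, ICLR, 2015.
\bibitem{Graves} L. M. Graves, Some mapping theorems, Duke Math. J. 17 (1950), 111--114.
\bibitem{Kurakin} A. Kurakin, I. Goodfellow and S. Bengio, Adversarial examples in the physical world, arXiv:1607.02533.
\bibitem{Madry} A. Madry, A. Makelov, L. Schmidt, D. Tsipras and A. Vladu, Towards deep learning models resistant to adversarial attacks, ICLR, 2018.
\bibitem{MDM} S. Mahloujifar, D. Diochnos and M. Mahmoody, The curse of concentration in robust learning, AAAI, 2019.
\bibitem{MW} A. Montanari and Y. Wu, Adversarial examples in random neural networks with general activations, arXiv:2203.17209.
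\bibitem{ST} D. Spielman and S.-H. Teng, Smoothed analysis of algorithms, J. ACM 51 (2004), 385--463.
\bibitem{Szegedy} C. Szegedy et al., Intriguing properties of neural networks, ICLR, 2014.
\bibitem{Tramer} F. Tram\`er et al., Ensemble adversarial training: attacks and defenses, ICLR, 2018.
\bibitem{VYS} G. Vardi, G. Yehudai and O. Shamir, Gradient methods provably converge to non-robust networks, NeurIPS, 2022.
\bibitem{WUMA} Y. Wang, E. Ullah, P. Mianjy and R. Arora, Adversarial robustness is at odds with lazy training, NeurIPS, 2022.
\bibitem{WY} D. Woodruff and T. Yasuda, Sharper bounds for $\ell_p$ sensitivity sampling, arXiv:2306.00732.
\end{thebibliography}

\end{document}
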